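# Near-Maximal Rank Jumps and Coatoms in Partial Orders of Graphical Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear structural equation models with latent confounders are partially ordered by their equality constraints. On $n$ variables, the ranks in this order run from $0$ to $\binom n2$. Van Ommen and Roelfsema (2026) found by computation that one model can cover another although their ranks differ by two. We prove that the difference can be $\binom n2-O(n\log n)$, which is optimal up to the lower-order term. This happens in every class of mixed graphs that contains the maximal ancestral graphs, including two classes that their computations suggested were graded. We also answer their question about coatoms for all six of their bow-free classes. The posets of directed acyclic, maximal ancestral, ancestral, maximal arid and bow-free acyclic graphs are strongly coatomistic for every $n$. The poset of arid graphs is not coatomistic for any $n\ge 6$. For graphs with bows, the coatom question remains open.

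**Keywords:** Structural Equation Model; Mixed Graph; Equality Constraint; Graded Poset; Meek's Conjecture.

## 1. Introduction

Greedy algorithms for causal discovery move through a space of statistical models, and their success depends on how those models are nested. For directed acyclic graphs (DAGs), any two nested models are connected by a chain in which each step adds one edge. This was conjectured by Meek (1998) and proved by Chickering (2002). It is the reason why Greedy Equivalence Search (GES) is consistent.

Latent confounders call for mixed graphs, whose models can impose equality constraints other than conditional independences. Van Ommen and Roelfsema (2026) gave an algorithm that compares linear models by these constraints. They used it to compute the resulting partial orders on four and five nodes, for seven classes of graphs. Their main structural finding is that the order is not graded for maximal arid graphs and larger classes: there are two nested models on five nodes, two ranks apart, with no model in between. They found no such pair among ancestral or maximal ancestral graphs. They also found no violation, in any class, of strong coatomicity, which says that the largest non-saturated models determine the whole order. They asked whether these observations hold for every number of nodes.

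A jump of two ranks leaves room for a simple repair of GES, namely changing a few edges at a time. In Section 4.1 we show that a single step of the order can span almost its entire height. In Sections 4.2 and 4.3 we decide coatomicity for the six bow-free classes. All proofs rest on a criterion for model inclusion given in Section 3, and none uses a computer. Table 1 summarizes the results.

**Table 1:** The classes are defined in Section 2.1. The "earlier" columns are the findings of Van Ommen and Roelfsema (2026) for $n=4,5$. The entries for DAGs are classical.

| Class | Largest rank jump, earlier | Largest rank jump, here | Strongly coatomistic, earlier | Strongly coatomistic, here |
|---|---|---|---|---|
| DAG | $1$ | $1$ | no violation | yes, for all $n$ |
| MAG, ancestral | $1$ | $\binom n2-O(n\log n)$ | no violation | yes, for all $n$ |
| MArG, BAP | $\ge2$ | $\binom n2-O(n\log n)$ | no violation | yes, for all $n$ |
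| arid | $\ge2$ | $\binom n2-O(n\log n)$ | no violation | no, for all $n\ge6$ |
| ADMG | $\ge2$ | $\binom n2-O(n\log n)$ | no violation | open |

Claassen and Bucur (2022) and Hu and Evans (2024) extend GES to maximal ancestral graphs, and the latter assume Meek's conjecture for that class in order to speed up the search. Zhang and Spirtes (2005) proved the case of the conjecture in which the two graphs are Markov equivalent. Ansanelli et al. (2026) and Taeb et al. (2026) study related partial orders, under other notions of model.

## 2. Preliminaries

### 2.1. Graph Classes

A *mixed graph* on a set $V$ of $n$ nodes has directed and bidirected edges and no self-loops. We write $\mathrm{pa}$, $\mathrm{sib}$ and $\mathrm{an}$ for parents, siblings (neighbours along bidirected edges) and ancestors. Every node is its own ancestor. The subgraph of $G$ induced by $W$ is $G[W]$.

A walk between $x$ and $y$ is *open* given $S\subseteq V\setminus\{x,y\}$ if all its colliders are in $S$ and all its non-colliders are outside $S$. If there is no such walk, then $S$ *separates* $x$ and $y$, written $x\perp y\mid S$. This is the walk form of m-separation. Two nodes are *inseparable* if no set separates them. Every node on a walk is an ancestor of an endpoint or of a collider, so an open walk stays within $\mathrm{an}(S\cup\{x,y\})$.

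An *ADMG* is a mixed graph without directed cycles. A *bow* is a pair of nodes joined by both a directed and a bidirected edge, and a *BAP* is an ADMG without bows. An ADMG is *ancestral* if no bidirected edge joins a node to one of its ancestors. It is a *maximal ancestral graph (MAG)* if, in addition, every nonadjacent pair is separable (Richardson and Spirtes, 2002).

For nonempty $R\subseteq V$, call $W\supseteq R$ an *$R$-rooted set* if $G[W]$ is connected by its bidirected edges and every node of $W$ has a directed path to $R$ within $W$. It is *nontrivial* if $|W|\ge2$. An ADMG is *arid* if it has no nontrivial $\{v\}$-rooted set for any $v$. It is a *maximal arid graph (MArG)* if, in addition, it has no $\{x,y\}$-rooted set for nonadjacent $x,y$. These are the definitions of Shpitser et al. (2018), as stated in Evans (2021, Definitions 4.1 and 4.2), with the closure operation written out. Every MAG is both ancestral and a MArG. Both of these classes consist of arid graphs, and every arid graph is a BAP.

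### 2.2. Algebraic Models

The linear structural equation model of a mixed graph $G$ is given by $X_v=\sum_{p\in\mathrm{pa}(v)}\lambda_{pv}X_p+\epsilon_v$. The errors have a positive definite covariance matrix $\Omega$, whose off-diagonal entries vanish except at bidirected edges. The model $\mathcal M(G)$ is the set of covariance matrices
$$\Sigma=\phi(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$$
with $I-\Lambda$ invertible. The *algebraic model* $\overline{\mathcal M}(G)$ is its Zariski closure. We write $G\le H$ for $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(H)$. In particular, $G\le H$ whenever $G$ is a subgraph of $H$.

Algebraic models are irreducible, so a strict inclusion strictly increases the dimension (Cox et al., 2015). They are also determined by the parameters near $(0,I)$. A polynomial that vanishes on the image of a neighbourhood of $(0,I)$ vanishes on the whole model. If that image lies in a manifold of dimension $d$, then the model has dimension at most $d$.

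We use the following theorem of Spirtes et al. (1998); see also Koster (1999). For any mixed graph $G$, with or without cycles, the minor $|\Sigma_{\{x\}\cup S,\{y\}\cup S}|$ vanishes on $\mathcal M(G)$ if and only if $x\perp y\mid S$ in $G$. Hence
$$\text{if } G\le H,\text{ then every separation in } H \text{ also holds in } G. \tag{1}$$

### 2.3. Partially Ordered Sets

The algebraic models of a class of graphs on $V$ form a finite poset under inclusion. The *rank* of a model, or of its graph, is its dimension minus $n$. The *saturated* model consists of all symmetric matrices and has rank $\binom n2$. A model $N$ *covers* $M$ if $M\subsetneq N$ and no model of the class lies strictly between them. In a *graded* poset, all maximal chains have the same length. Meek's conjecture for a class implies that ranks differ by one in every cover.

A *coatom* is a model covered by the saturated model. Let $\bar A(M)$ be the set of coatoms that contain $M$. The poset is *coatomistic* if $\bar A$ is injective. Following Van Ommen and Roelfsema (2026), it is *strongly coatomistic* if
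$$M\subseteq N\iff \bar A(M)\supseteq\bar A(N)\qquad\text{for all } M,N.$$

## 3. Criterion for Determining Inclusion in a Bow-Free Model

We identify each node with a basis vector of $\mathbb R^V$, and write $\langle\cdot,\cdot\rangle$ for the inner product given by $\Sigma$. Let $H$ be a BAP. In topological order, define the *residuals*
$$e_v=v-\sum_{p\in\mathrm{pa}(v)}\lambda_{pv}\,p\qquad\text{by requiring}\qquad\langle e_v,e_p\rangle=0\ \text{ for all } p\in\mathrm{pa}(v). \tag{2}$$
At $\Sigma=I$, each of these linear systems has the identity as its matrix and zero as its solution. So near $I$ the coefficients are uniquely determined rational functions of $\Sigma$, and they vanish at $I$. Put $f^H_{xy}=\langle e_x,e_y\rangle$.

Uniqueness has a consequence that we use often. If each node outside $W$ is uncorrelated with all other nodes, then $e_v=v$ outside $W$, and the residuals in $W$ are those of $H[W]$.

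The recursion (2) is the usual way to identify the parameters of a BAP (Brito and Pearl, 2002; Foygel et al., 2012), and it underlies the algorithms of Van Ommen (2024). Part (a) below is a local form of a result of Van Ommen and Drton (2022).

**Lemma 1** *Let $H$ be a BAP.*

*(a) Near $I$, the model $\overline{\mathcal M}(H)$ is the common zero set of the $f^H_{xy}$ with $x,y$ nonadjacent. The differential of each such $f^H_{xy}$ at $I$ is the coordinate $\sigma_{xy}$. The rank of $H$ is its number of edges.*

*(b) If $G\le H$, then nodes adjacent in $G$ are adjacent in $H$, and $G[W]\le H[W]$ for every $W$.*

**Proof** If all these functions vanish at $\Sigma$, then the covariance matrix of the residuals has the zeros that $H$ requires of $\Omega$. So $\Sigma\in\mathcal M(H)$. Conversely, let $\Sigma=\phi(\Lambda,\Omega)$ with parameters near $(0,I)$. Since $H$ has no bows, $\Lambda$ solves (2), and therefore $f^H_{xy}=\omega_{xy}=0$. The numerator of $f^H_{xy}$ thus vanishes on all of $\overline{\mathcal M}(H)$.

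For nonadjacent $x,y$, every term of $f^H_{xy}$ other than $\sigma_{xy}$ has at least two factors that vanish at $I$. This gives the differential. The recursion provides a smooth local left inverse of $\phi$, which gives the rank.

For (b), varying only the parameter of an edge between $x$ and $y$ in $G$ produces a curve through $I$ along which $\sigma_{xy}$ has nonzero derivative. By (a), $x$ and $y$ must be adjacent in $H$. For the last claim, apply (a) to matrices in $\mathcal M(G[W])$ near the identity, extended by an identity block. ∎

Call a BAP *almost complete* if it has exactly one nonadjacent pair, its *missing pair*.

**Lemma 2** *Let $H$ be a BAP. For each nonadjacent pair $\{x,y\}$, let $H_{xy}\ge H$ be an almost complete BAP with that missing pair. Then a mixed graph $G$ satisfies $G\le H$ if and only if $G\le H_{xy}$ for all these pairs.*

**Proof** By Lemma 1(a), the equations of the $H_{xy}$ have independent differentials at $I$. Near $I$, the intersection of their models is therefore a manifold. It contains the manifold $\overline{\mathcal M}(H)$ and has the same dimension, so the two agree near $I$. If $G\le H_{xy}$ for all pairs, then all parameters of $G$ near $(0,I)$ are mapped into $\overline{\mathcal M}(H)$, and so $G\le H$. The converse is transitivity. ∎

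Conditional independences are a special case. Take the complete DAG whose order lists $S$, then $x$, then $y$, then the remaining nodes, and delete $x\to y$. Call the result $D_{xy|S}$. Its function $f_{xy}$ is the partial covariance of $x$ and $y$ given $S$. Hence $G\le D_{xy|S}$ if and only if $x\perp y\mid S$ in $G$.

## 4. Results on the Partial Orders

### 4.1. Gradedness and Meek's Conjecture

Let $k$ be the least integer with $\binom{k}{\lfloor k/2\rfloor}\ge n$, and put
$$m=n-2k-3,\qquad r=\binom n2-\binom m2 .$$
Then $k=(1+o(1))\log_2n$, and $r\le(2k+3)n$ whenever $m\ge2$.

**Theorem 3** *Suppose $m\ge2$. There are a DAG $G$ and a MAG $H$ on $n$ nodes with $G\le H$, $\mathrm{rank}(G)\le r$ and $\mathrm{rank}(H)\ge\binom n2-r$, such that every mixed graph $K$ with $G\le K\le H$ satisfies*
$$\mathrm{rank}(K)\le r\qquad\text{or}\qquad\mathrm{rank}(K)\ge\binom n2-r .$$
*The graph $K$ may contain bows and directed cycles.*

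The construction contains a large set $Y$ of nodes. Once one pair in $Y$ is inseparable in $K$, all pairs in $Y$ must be joined by edges. To prove this we need two facts about separation. Both are familiar for acyclic graphs (see Richardson and Spirtes, 2002), and we include proofs that allow cycles.

**Lemma 4** *The following hold in any mixed graph.*

*(a) If $x$ and $y$ are separable, then they are separated by $A=\mathrm{an}(\{x,y\})\setminus\{x,y\}$.*

*(b) If $x\perp y\mid S$, and $v\notin S\cup\{x,y\}$ is inseparable from both $x$ and $y$, then $v\notin\mathrm{an}(S\cup\{x,y\})$.*

**Proof** A collider in $\mathrm{an}(S)\setminus S$ can always be opened by a *detour*: follow a shortest directed path to $S$ and return along it.

(a) Suppose that a walk $x=v_0,\dots,v_\ell=y$ is open given $A$. We may assume that $x$ and $y$ occur only as its endpoints. Its interior nodes then lie in $A$, so they are all colliders. Fix any $S\subseteq V\setminus\{x,y\}$. Let $i<\ell$ be the last index such that $v_i$ has a directed path to $x$ avoiding $S$. Let $j>i$ be the first index such that $v_j$ has a directed path to $y$ avoiding $S$. Paths of length zero count, so both indices exist. Each node strictly between $v_i$ and $v_j$ is an ancestor of $S$. Join the two directed paths by $v_i,\dots,v_j$ and insert detours. The result is open given $S$, so $x$ and $y$ are inseparable.

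(b) Concatenate walks from $x$ to $v$ and from $v$ to $y$ that are open given $S$. The result is not open, so $v$ is a collider at the junction. If $v\in\mathrm{an}(S)$, a detour opens it. Otherwise, any directed path from $v$ to $x$ or to $y$ avoids $S$. Substituting it for the corresponding walk would again give an open walk between $x$ and $y$. ∎

**Proof of Theorem 3** *The graphs.* Let $Y$ be a set of $m$ nodes. Assign distinct subsets of $\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$ to these nodes, and let $Y_t$ be the set of nodes whose subset contains $t$. For any distinct $y,y'\in Y$, there is a $t$ with $y\in Y_t$ and $y'\notin Y_t$. This is the completely separating system of Spencer (1970). The remaining nodes are $c,w,z$ and $a_t,b_t$ for $1\le t\le k$.

The DAG $G$ has the parent sets
$$\mathrm{pa}(y)=\{c\}\ \ (y\in Y),\qquad \mathrm{pa}(w)=\{c,z\},\qquad \mathrm{pa}(a_t)=\mathrm{pa}(b_t)=Y_t\cup\{z\},$$
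and $c,z$ have no parents. Consider the statements
$$y\perp z\mid\varnothing\qquad (y\in Y), \tag{3}$$
$$y\perp b_t\mid\{c,z,a_t\}\qquad(y\in Y\setminus Y_t), \tag{4}$$
$$a_t\perp w\mid Y\cup\{z\}, \tag{5}$$
where $1\le t\le k$. In $H$, the pairs separated in (3)–(5) are nonadjacent. The directed edges of $H$ are given by
$$\mathrm{pa}(b_t)=\{c,z,a_t\},\qquad\mathrm{pa}(w)=Y\cup\{z\}.$$
Every other pair is joined by a bidirected edge. Directed edges of $H$ run from parentless nodes to childless nodes, so $H$ is ancestral.

Both graphs satisfy (3), because neither has a collider-free walk between $y$ and $z$. For (4) and (5), restrict the graph to the ancestors of the nodes in the statement. There, one of the two endpoints has no neighbours except parents in the conditioning set, which proves the separation. In $G$ this endpoint is $y$ for (4) and $a_t$ for (5). In $H$ it is $b_t$ for (4) and $w$ for (5).

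So $H$ is a MAG. Applying Lemma 2 to the DAGs $D_{xy|S}$ of the statements (3)–(5) gives $G\le H$. The rank bounds hold because $G$ has no edges within $Y$, while $H$ has all $\binom m2$ of them.

*Intermediate graphs.* Let $G\le K\le H$. By (1), $K$ satisfies (3)–(5), and every separation in $K$ holds in $G$. This gives two rules.

1. Nodes adjacent in $G$ are inseparable in $K$.
2. If $v$ is a non-collider on a path $x,v,y$ in $G$, and $v\notin\mathrm{an}_K(\{x,y\})$, then $x$ and $y$ are inseparable in $K$.

For rule 2, note that otherwise Lemma 4(a) would give a set that omits $v$ and separates $x$ from $y$ in $K$. That set does not separate them in $G$.

*Case 1: every pair in $Y$ is separable in $K$.* For each pair $y,y'\in Y$, we have $K\le D_{yy'|S}$ for some $S$. By Lemma 1(a), these $\binom m2$ models intersect near $I$ in a manifold of codimension $\binom m2$. Hence $\mathrm{rank}(K)\le r$.

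*Case 2: some distinct $y,y'\in Y$ are inseparable in $K$.* Choose $t$ with $y\in Y_t$ and $y'\notin Y_t$. By rule 1, $y$ is also inseparable from $b_t$. Lemma 4(b), applied to statement (4) for $y'$, gives
$$y\notin\mathrm{an}_K(\{y',c,a_t\}). \tag{6}$$
By rule 2 for the path $c\to y\to a_t$, the nodes $c$ and $a_t$ are inseparable in $K$. By rule 1, so are $c$ and $w$. Lemma 4(b), applied to (5), now gives $c\notin\mathrm{an}_K(Y)$. Any two nodes of $Y$ have $c$ as a common parent in $G$, so rule 2 shows that *all* pairs in $Y$ are inseparable in $K$.

We claim that no node of $Y$ has a parent in $K$. We have just excluded $c$. The derivation of (6) now applies to every ordered pair in $Y$, which excludes parents within $Y$. Statement (3) excludes $z$. Each remaining node is adjacent to $z$ in $G$, so by rule 1 it is joined to $z$ by a collider-free walk in $K$. An edge from it into $Y$ would extend that walk and contradict (3). This proves the claim.

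Any two nodes of $Y$ are inseparable, so they are joined by a collider-free walk in $K$. Since neither has a parent, that walk is a single bidirected edge. Thus $K$ contains the complete bidirected graph on $Y$, and $\mathrm{rank}(K)\ge\binom m2=\binom n2-r$. ∎

**Corollary 5** *Take any class of mixed graphs on $n$ nodes that contains the MAGs. Suppose that $m\ge2$ and $2r<\binom n2$, which is true for all large $n$. Then the poset of the class has the following properties.*

*(a) Some model $N$ covers a model $M$ with*
$$\mathrm{rank}(N)-\mathrm{rank}(M)\ \ge\ \binom n2-2r\ \ge\ \binom n2-(4+o(1))\,n\log_2n .$$

*(b) One maximal chain has $\binom n2+1$ elements, and another has at most $2r+2$.*

*(c) For almost all parameters of the DAG $G$ of Theorem 3, the covariance matrix $\Sigma$ lies in $N$, which has rank at least $\binom n2-r$. Every proper submodel of $N$ in the class that contains $\Sigma$ has rank at most $r$.*

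**Proof** Among the models of the class between those of $G$ and $H$, let $N$ be minimal with rank greater than $r$. Let $M$ be maximal among the models that contain $\overline{\mathcal M}(G)$ and are strictly contained in $N$. Then $N$ covers $M$, and Theorem 3 gives (a).

For (b), the long chain adds the edges of a complete DAG one at a time. Any maximal chain through the models of $G$ and $H$ skips all ranks strictly between $r$ and $\binom n2-r$, so it is short.

For (c), there are finitely many models. Each model that does not contain $\overline{\mathcal M}(G)$ contains $\Sigma$ only for a null set of parameters. Now use the minimality of $N$. ∎

No rank difference can exceed $\binom n2$, so the leading term in (a) is optimal. For $n=1000$ we have $k=13$, and a single cover spans at least $442{,}370$ of the $499{,}500$ ranks.

The corollary applies to all six classes in Table 1 other than DAGs. For MAGs it does not depend on linearity. Indeed, by (1) and Lemma 2, the order on MAGs is the inclusion order of their Markov models.

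### 4.2. Coatomicity and Relevant Constraints

An almost complete BAP has rank $\binom n2-1$, so its model is a coatom. By Lemma 2, strong coatomicity follows if a class contains enough such graphs. The difficulty is to fill in the missing edges of a graph without leaving its class.

**Theorem 6** *Let $\mathcal C$ be the class of DAGs, MAGs, ancestral graphs, MArGs or BAPs on $n$ nodes. For every $H\in\mathcal C$ and every nonadjacent pair $\{x,y\}$ in $H$, there is an almost complete $H_{xy}\in\mathcal C$ with missing pair $\{x,y\}$ and $H\le H_{xy}$.*

*Consequently, the coatoms of the poset are exactly the models of the almost complete graphs in $\mathcal C$. An arbitrary mixed graph $G$ satisfies $G\le H$ if and only if its model lies in every coatom above $H$. In particular, the poset is strongly coatomistic.*

**Proof** The second paragraph follows from the first and Lemma 2, so we only need to construct $H_{xy}$.

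For DAGs and MAGs, take $D_{xy|S}$ for a separating set $S$. For BAPs, join all other nonadjacent pairs by bidirected edges. For ancestral graphs, join each other nonadjacent pair by $u\to v$ if $u$ is an ancestor of $v$, and by $u\leftrightarrow v$ if neither is an ancestor of the other. The ancestor relation does not change, so the result is ancestral.

Now let $H$ be a MArG, and fix a topological order. Call a set *bad* if it is a nontrivial $R$-rooted set for some $R\subseteq\{x,y\}$. The graph $H$ has no bad set. We first make all other pairs adjacent and then restore aridity, without ever creating a bad set.

*Adding edges.* Let $\{u,v\}\ne\{x,y\}$ be nonadjacent in the current graph, with $u$ before $v$. Suppose that adding $u\to v$ creates a bad set $W_1$ with roots $R_1$, and that adding $u\leftrightarrow v$ creates a bad set $W_2$ with roots $R_2$. Both sets contain $u$ and $v$.

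In the current graph, $W_1$ is connected by bidirected edges, so it links $u$ to $v$. Therefore $W_1\cup W_2$ is connected by bidirected edges too. Every node of $W_2$ has a directed path within $W_2$ to $R_2$. Every node of $W_1$ has a directed path within $W_1$ to $R_1$ or to $u\in W_2$. So $W_1\cup W_2$ is already a bad set, with roots $R_1\cup R_2$, which is a contradiction.

Hence one of the two edges can be added safely. Repeat until only $\{x,y\}$ is nonadjacent.

*Restoring aridity.* We use a node-by-node variant of the maximal arid projection of Shpitser et al. (2018). Visit the nodes $v$ in topological order. Let $W$ be the union of all $\{v\}$-rooted sets, which is itself $\{v\}$-rooted. If $W=\{v\}$, do nothing. Otherwise $v\notin\{x,y\}$, and we replace the parents and siblings of $v$ by
$$\mathrm{pa}(W)\setminus W\qquad\text{and}\qquad\big(W\cup\mathrm{sib}(W)\big)\setminus\{v\},$$
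respectively. The order remains topological, adjacent pairs remain adjacent, and $x,y$ remain nonadjacent. Bows may appear at later nodes, which is harmless.

The model can only grow. To see this, substitute the equations of $W\setminus\{v\}$ into that of $v$. This writes $X_v$ as a combination of the variables in $\mathrm{pa}(W)\setminus W$ plus a new error. The new error is a combination of the errors of $W$, so it is uncorrelated with the errors outside $W\cup\mathrm{sib}(W)$.

Let $W'$ be $R$-rooted in the new graph. If $v\notin W'$, then $W'$ was $R$-rooted before. If $v\in W'$, then $W'\cup W$ was $R$-rooted before, because each new edge can be replaced by a path of the same edge type through $W$. So no bad set arises, and no nontrivial set rooted at an earlier node arises. Moreover, any $\{v\}$-rooted set of the new graph lies in $W$, where $v$ now has no parents, so it is trivial.

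The final graph is arid and almost complete, and it has no $\{x,y\}$-rooted set. It is therefore a MArG. ∎

For these five classes, one coatom constraint per nonadjacent pair thus suffices to decide which other models lie inside a given model.

### 4.3. Failure of Coatomicity for Arid Graphs

Arid graphs lie between two classes covered by Theorem 6, yet they behave differently.

**Theorem 7** *For every $n\ge6$, there is an arid graph of rank $\binom n2-2$ whose model lies in exactly one coatom of the poset of arid graphs. Hence this poset is not coatomistic.*

Let $H$ be the graph on $\{u,v,w,z,a,b\}$ with
$$\mathrm{pa}(v)=\{u\},\quad\mathrm{pa}(w)=\{v\},\quad\mathrm{pa}(z)=\{v,w\},\quad\mathrm{pa}(a)=\{v,z\},\quad\mathrm{pa}(b)=\{u,v,z\},$$
$$z\leftrightarrow u\leftrightarrow a\leftrightarrow w\leftrightarrow b,$$
and no other edges. Its nonadjacent pairs are $\{u,w\}$ and $\{a,b\}$, and $u\perp w\mid\{v\}$.

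This graph is arid. Since $v$ has no siblings, it is in no nontrivial rooted set, and this disposes of the roots $u$, $v$ and $w$. For the roots $z$ and $a$, the node $u$ then has no child in the set and is excluded. Without $u$, the node $z$ has no siblings, so it is in no nontrivial set either. This leaves $a$ without a parent. For the root $b$, its only sibling among its ancestors is $w$, so the set lies within $\{w,b\}$, where $b$ has no parent.

The main step is to show that the constraint between $a$ and $b$ cannot be imposed on its own by any arid graph.

**Lemma 8** *No almost complete arid graph $K$ on these six nodes has missing pair $\{a,b\}$ and satisfies $H\le K$.*

**Proof** Suppose that $K$ is such a graph. Let $R=\{u,v,w,z\}$, and let $P_a,P_b\subseteq R$ be the parent sets of $a,b$ in $K$. Fix a covariance matrix in $\mathcal M(H[R])$ near $I$, and let $e_x$ for $x\in R$ be the residuals of $K[R]$. For $p\in\mathbb R^R$, let $\pi_ap$ be the unique vector in $p+\mathrm{span}(P_a)$ that is orthogonal to $e_x$ for all $x\in P_a$. Define $\pi_b$ likewise, and put
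$$\beta^K(p,q)=\langle\pi_ap,\pi_bq\rangle .$$
Define $\beta^H$ in the same way from $H$.

*The two forms agree.* Extend the covariance matrix by setting $a=tp+\eta_a$ and $b=tq+\eta_b$. Here $\eta_a,\eta_b$ are unit vectors orthogonal to $R$, with inner product $\rho=-t^2\beta^H(p,q)$. Since $a$ and $b$ have no children in $H$, we have $f^H_{ab}=\rho+t^2\beta^H(p,q)=0$ and $f^H_{uw}=0$. For small $t$, the extended matrix therefore lies in the model of $H$, and so $f^K_{ab}=0$.

The residual of $a$ in $K$ is $\eta_a+g_a$, where $g_a\in tp+\mathrm{span}(P_a)$ and $g_a=O(t)$. The residual in $K$ of a parent $x$ of $a$ is $e_x+O(t)$, and it has no $\eta_a$ component. So (2) gives $\langle g_a,e_x\rangle=O(t^2)$, and hence $g_a/t\to\pi_ap$ as $t\to0$. The same applies to $b$. Thus
$$0=f^K_{ab}=\rho+t^2\beta^K(p,q)+o(t^2),$$
and $\beta^K=\beta^H$. We write $\beta$ for this common form.

*Its values.* Parametrize $H[R]$ by
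$$u=\epsilon_u,\quad v=\epsilon_v+\lambda_{uv}u,\quad w=\epsilon_w+\lambda_{vw}v,\quad z=\epsilon_z+\lambda_{vz}v+\lambda_{wz}w .$$
The errors are unit vectors, orthogonal except that $\langle\epsilon_u,\epsilon_z\rangle=\omega$. In $H$, each projection sends the corresponding parents to zero, and
$$\pi_aw=\pi_bw=\epsilon_w,\qquad\pi_au=u-\omega(\epsilon_z+\lambda_{wz}\epsilon_w).$$
Therefore
$$\beta(w,w)=1,\qquad\beta(u,w)=-\omega\lambda_{wz},\qquad\beta(x,y)=0\ \text{ for all other ordered pairs of nodes.} \tag{7}$$

We now use (7) to determine the edges of $K$. From here on, all edges, residuals and projections are those of $K$. To *activate* some parameters means to give them a small value $s>0$ and to set the others to zero. Nodes uncorrelated with all others can then be ignored.

*Step 1: $P_a\cup P_b=\{u,v,z\}$ and $u\in P_b\setminus P_a$.* With no parameter active, $\beta(x,x)$ is $0$ for $x\in P_a\cup P_b$ and $1$ otherwise. This gives the union. Since $\beta(u,w)$ is not identically zero, $u\notin P_a$.

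*Step 2: $w\to z$ and $z\in P_a\cap P_b$.* Activate $\lambda_{wz}$. If $w\to z$ is absent, then $e_z=z$. Each of $\pi_aw,\pi_bw$ is then either $w$ or its orthogonal projection onto $z^\perp$, and at least one is the projection. This gives $\beta(w,w)<1$, contradicting (7). So $w\to z$, and $\pi_aw=\pi_bw=w$. If $z\notin P_a$, then $\beta(z,w)=s$. If $z\notin P_b$, then $\beta(w,z)=s$. Both contradict (7).

*Step 3: $w\to v$ is absent.* Activate $\lambda_{vw}$. If $w\to v$, then $e_v$ is orthogonal to $w$. So $\pi_aw=\pi_bw=w$ and $\beta(w,w)=1+s^2$.

*Step 4: $z\to v$ is absent.* Otherwise $v\leftrightarrow w$, by Step 3 and acyclicity. Activate $\lambda_{vz}$ and $\lambda_{wz}$. Then $e_z=z-sw$ and $e_v=v-\frac{s}{1+s^2}z$, so $\langle w,e_v\rangle\neq0$. Each of $\pi_aw,\pi_bw$ is the orthogonal projection of $w$ onto $e_v^\perp$ if $v$ is in the corresponding parent set, and is $w$ otherwise. By Step 1, $\beta(w,w)<1$.

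*Step 5: $u\to z$ is absent, and $u\leftrightarrow w$ implies $u\leftrightarrow z$.* Activate $\lambda_{wz}$ and $\omega$. If $u\to z$, then $e_u=u$, $e_w=w$, and $e_z$ is orthogonal to both. So $\beta(u,w)=\langle u,w\rangle=0$, whereas (7) requires $-s^2$.

If $u\leftrightarrow w$ and $z\to u$, then $e_z=\epsilon_z$ and $e_u=u-sz$, so $\langle w,e_u\rangle\ne0$. Now $\pi_aw=w$, and $\pi_bw$ is the orthogonal projection of $w$ onto $e_u^\perp$. Again $\beta(w,w)<1$.

The next three steps use aridity. Any ancestor of $a$ in $R$ that is not a parent of $a$ must be a sibling of $a$, and likewise for $b$. In particular, $a\leftrightarrow w\leftrightarrow b$.

*Step 6: $w\to u$.* If $u\leftrightarrow w$, then $u\leftrightarrow z$, and $\{u,w,z,b\}$ is $\{b\}$-rooted. If $u\to w$, then $u\leftrightarrow z$ by Step 5 and acyclicity, and $\{u,w,z,a\}$ is $\{a\}$-rooted.

*Step 7: if $v\leftrightarrow z$, then $v\to w$ and $v\in P_a$.* Suppose $v\leftrightarrow z$. If $v\leftrightarrow w$, choose a child $x\in\{a,b\}$ of $v$. Then $\{v,w,z,x\}$ is $\{x\}$-rooted. So $v\to w$, by Step 3. If $v\notin P_a$, then $\{v,w,z,a\}$ is $\{a\}$-rooted.

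*Step 8: $u\to v$ is absent.* Suppose $u\to v$. Then $v\leftrightarrow w$, by Steps 3 and 6 and acyclicity. So $v\to z$, by Steps 4 and 7. Then $u\leftrightarrow z$, by Step 5 and acyclicity. If $v\in P_a$, the set $\{w,u,v,a\}$ is $\{a\}$-rooted. If $v\notin P_a$, the set $\{u,v,z,a\}$ is $\{a\}$-rooted.

*Step 9: contradiction.* Activate $\lambda_{uv}$, $\lambda_{wz}$ and $\omega$. By Steps 3, 4 and 8, the node $v$ has no parent in $R$, so $e_v=v$. The only possible parent of $w$ in $R$ is $v$, which is orthogonal to $w$, so $e_w=w$. Since $w$ is a parent of both $u$ and $z$, it is orthogonal to $e_u$ and $e_z$, as well as to $e_v$. Hence $\pi_bw=w$.

Write $\pi_au=u-\kappa z-\mu v$. Then $\beta(u,w)=-\kappa s$, and (7) forces $\kappa=s$. On the other hand, let
$$\zeta=\epsilon_z-\frac{s^2}{1+s^2}\,v,$$
which is orthogonal to $v$ and $w$. If $v\to z$, then $e_z=\zeta$. If $v\leftrightarrow z$, then $e_z=\epsilon_z$, and $v\in P_a$ by Step 7. In both cases $\pi_au$ is orthogonal to $\zeta$, so
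$$\kappa=\frac{\langle u,\zeta\rangle}{\langle z,\zeta\rangle}=\frac{s}{1+s^2-s^4}\ne s .$$
This is the desired contradiction. ∎

**Proof of Theorem 7** If $n>6$, extend $H$ one node at a time, making each new node a child of all earlier nodes. The graph stays arid and keeps the same two nonadjacent pairs. Let $D=D_{uw|\{v\}}$, so that $H\le D$.

Let $K$ be an arid graph whose model lies strictly between that of $H$ and the saturated model. By Lemma 1, $K$ is almost complete, with missing pair $\{a,b\}$ or $\{u,w\}$. The first option is excluded by Lemma 1(b) and Lemma 8. We show that in the second case $K$ has the same model as $D$.

Choose $x\in\{u,w\}$ that is not an ancestor of the other node in $K$. By (2), $f^K_{uw}$ does not involve $\sigma_{xx}$. Neither does $f^D_{uw}$. Let $Z$ be the Zariski closure of the set of matrices obtained from $\mathcal M(H)$ by changing $\sigma_{xx}$ arbitrarily. This set has a polynomial parametrization, so $Z$ is irreducible. By Lemma 1(a), the parameters near those of $I$ are mapped into the models of both $K$ and $D$. Hence $Z$ lies in both models.

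Next we check that $Z\ne\overline{\mathcal M}(H)$. If the only nonzero off-diagonal entries are $\sigma_{ua},\sigma_{ub},\sigma_{ab}$, then $f^H_{uw}=0$ and
$$f^H_{ab}=\sigma_{ab}-\frac{\sigma_{ua}\sigma_{ub}}{\sigma_{uu}} .$$
If they are $\sigma_{wz},\sigma_{wa},\sigma_{wb},\sigma_{ab}$, then $f^H_{uw}=0$ and
$$f^H_{ab}=\sigma_{ab}+\frac{\sigma_{zz}\,\sigma_{wz}^2\,\sigma_{wa}\sigma_{wb}}{(\sigma_{ww}\sigma_{zz}-\sigma_{wz}^2)^2}.$$
For either choice of $x$, some point of the model of $H$ near $I$ therefore leaves the model when $\sigma_{xx}$ changes.

It follows that $\dim Z>\dim\overline{\mathcal M}(H)$. The models of $K$ and $D$ are irreducible and have dimension $\dim\overline{\mathcal M}(H)+1$, so both equal $Z$. Thus $H$ and $D$ have different models, but the model of $D$ is the only coatom containing either of them. ∎

Van Ommen and Roelfsema (2026) found no counterexample on four or five nodes, so by their computations six nodes is the first size at which coatomicity fails.

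## 5. Discussion and Conclusion

We have shown that, in every class containing the MAGs, a single cover can span a $1-o(1)$ fraction of the height of the poset. Enlarging the class does not help, since Theorem 3 excludes intermediate graphs with bows and cycles as well.

This limits what the backward phase of a GES-like algorithm can guarantee. Suppose it moves only to submodels that still contain the true covariance matrix. If it reaches the model $N$ of Corollary 5(c), it must either stop or remove almost all parameters in one step. This happens even though the true graph is a DAG with $O(n\log n)$ edges. We do not claim that any particular forward phase reaches $N$, and the result does not apply to searches that also move to larger or incomparable models.

The coatoms behave much better. In five classes they are exactly the models of the graphs with one missing edge, and they determine the whole order. The poset of arid graphs is the only exception among the six bow-free classes.

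Two questions remain open. The first is whether the term $O(n\log n)$ in Corollary 5 can be reduced to $O(n)$. The second is whether the poset of all ADMGs is strongly coatomistic. Theorem 6 proves the required equivalence $M\subseteq N\iff\bar A(M)\supseteq\bar A(N)$ in that poset whenever $N$ is the model of a BAP. A counterexample would therefore need a model $N$ that no bow-free graph represents.
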